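# A robust Kalman–Bucy filtering problem with nearly white innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Kalman–Bucy model with constant coefficients whose signal carries an unknown bounded adapted drift. We keep only the priors under which the law of the observation on $[0,T]$ has $\chi^2$-divergence at most $\varepsilon^2$ from the nominal law. We ask how far the minimax risk at a time $t\in(0,T)$ can then exceed the Riccati value. For $\varepsilon=0$ we give a necessary and sufficient condition for the excess to vanish. For a scalar observation we find the sharp exponents as $\varepsilon\to0$. Suppose that the drift has relative degree $r$ and that the target involves derivatives of the output up to order exactly $k<r$. If $2k<r$, the excess is an explicit power of $\varepsilon$, up to a logarithmic factor. If $2k\ge r$, it is $(\log(1/\varepsilon))^{-(r-k)/(2k+1)+o(1)}$.

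**Key words.** Kalman–Bucy filter, model uncertainty, innovation process, minimax estimator, controlled invariant subspace, relative degree.

## 1 Introduction

The theory of Kalman and Bucy [12] concerns a signal $x$ and an observation $m$ with

$$
dx_s=Fx_s\,ds+dw_s,\qquad dm_s=Gx_s\,ds+dv_s,\qquad x_0=0,\quad m_0=0. \tag{1.1}
$$

It supplies an estimator, an error covariance given by a Riccati equation, and a way to check the model: the innovation process must be a Brownian motion. Filters are routinely validated by this check (Mehra and Peschon [13]).

Ji, Kong and Sun [10] added to (1.1) the $k$-ignorance priors of Chen and Epstein [4]. The signal then has an unknown adapted drift $\theta$ with $|\theta_s|\le\mu$, and one minimizes the worst mean square error. They reduce this problem to filtering under a worst-case prior. Ji, Kong, Sun and Zhang [11] extend the reduction to convex operators. Neither work asks which of the priors would be exposed by the data.

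This paper asks how much of the ambiguity survives the innovation check. If a prior leaves the innovations white, or nearly white, must the Riccati equation give the correct error?

The closest earlier work concerns stealthy attacks. For noiseless systems, Pasqualetti, Dörfler and Bullo [15] describe undetectable inputs through the zero dynamics. Satchidanandan and Kumar [16] use a related "securable subspace" for stochastic systems in discrete time. Bai, Pasqualetti and Gupta [1] treat discrete-time systems without invariant zeros, with unbounded inputs that may depend on the state. They bound the increase of the output prediction error in terms of a relative entropy rate. For small rates their bound has the order of the square root of the rate, and it is attained for right-invertible systems.

Our first result, Theorem 3.3, settles the case of exactly white innovations. The subspace in its criterion is the one suggested by the works above. In continuous time, however, the criterion depends on the bound $|\theta|\le\mu$, and it fails without that bound (Remark 3.9).

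Our main result, Theorems 3.4, 3.6 and 3.7, concerns a scalar observation. Let $\varepsilon^2$ bound the $\chi^2$-divergence of the observed law on $[0,T]$ from the nominal one. Let the drift reach $Gx$ after $r$ integrations, and let the target be $GF^kx_t$, with $k<r$ and $0<t<T$. As $\varepsilon\to0$, the minimax risk exceeds the Riccati value by

$$
\begin{cases}
\varepsilon^{\gamma+o(1)},\quad \dfrac1\gamma=\dfrac{2r}{2r-4k-1}+\dfrac1{2(r-k)}, & \text{if } 2k<r,\\[3mm]
\big(\log(1/\varepsilon)\big)^{-\frac{r-k}{2k+1}+o(1)}, & \text{if } 2k\ge r.
\end{cases} \tag{1.2}
$$

For example, suppose that a position is observed and the acceleration is ambiguous. The excess is then $\varepsilon^{12/19+o(1)}$ for the position, but $(\log(1/\varepsilon))^{-1/3+o(1)}$ for the velocity. To our knowledge, the exponents and the transition at half the relative degree are new.

Three ideas in the proofs are borrowed: logarithmic stability of Gaussian deconvolution (Carroll and Hall [3]), drifts that preserve a Gaussian law (Hwang, Hwang-Ma and Sheu [7]), and replacing a drift by a conditional expectation (Gyöngy [6]).

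Section 2 sets up the problem, Section 3 contains the results and their proofs, and Section 4 states the standard theorems that we quote.

## 2 Problem formulation

Let $w$ and $v$ be independent standard Brownian motions on $[0,T]$ under $P$, of dimensions $n$ and $d$, with augmented filtration $(\mathcal F_s)$. The matrices $F$ and $G$ in (1.1) are constant. A deterministic initial state and deterministic forcing terms can be subtracted, so we omit them. Let $(\mathcal Z_s)$ be the filtration of $m$. For vectors, $\|\cdot\|$ is the Euclidean norm, while $|\cdot|$ and $\le$ act coordinatewise. We write $\|\cdot\|_p$ for the $L^p$ norm, taken under $P$ for random variables.

The Kalman–Bucy filter is given by

$$
d\bar x=F\bar x\,ds+K\,dI,\qquad dI=dm-G\bar x\,ds,\qquad K=\Sigma G^\top,
$$

$$
\dot\Sigma=F\Sigma+\Sigma F^\top-\Sigma G^\top G\Sigma+\mathrm{Id},\qquad \bar x_0=0,\quad \Sigma_0=0.
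$$

Put $e=x-\bar x$ and $A=F-KG$, and let $\Phi(u,s)$ be the transition matrix of $A$. Then

$$
de=Ae\,ds+dw-K\,dv=Fe\,ds+dw-K\,dI,\qquad dI=Ge\,ds+dv. \tag{2.1}
$$

Under $P$, the innovation $I$ is a Brownian motion generating $(\mathcal Z_s)$, and $e_s\sim N(0,\Sigma_s)$ is independent of $\mathcal Z_s$. The matrix $\Sigma_s$ is smooth in $s$ and positive definite for $s>0$.

Fix a vector $\mu\ge0$ in $\mathbb R^n$. As in [10], $\Theta$ is the set of $(\mathcal F_s)$-progressive processes with $|\theta_s|\le\mu$, and $dP^\theta=f_T^\theta\,dP$, where

$$
f^\theta_u=\exp\Big(\int_0^u\langle\theta,dw\rangle-\frac12\int_0^u\|\theta\|^2ds\Big).
$$

Under $P^\theta$, the pair formed by $w^\theta=w-\int\theta\,ds$ and $v$ is a Brownian motion. We write $E_\theta$ for the expectation under $P^\theta$, and we measure the visibility of $\theta$ by

$$
\chi(\theta)=\big\|E[f^\theta_T\mid\mathcal Z_T]-1\big\|_2 .
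$$

Thus $\chi(\theta)=0$ exactly when $I$ has the Wiener law under $P^\theta$.

Fix $t\in(0,T)$ and a matrix $H$ with $n$ columns. Our object is the excess risk

$$
\mathcal R(\varepsilon)=\inf_\zeta\ \sup_{\theta\in\Theta,\ \chi(\theta)\le\varepsilon}E_\theta\|Hx_t-\zeta\|^2-\operatorname{tr}(H\Sigma_tH^\top), \tag{2.2}
$$

where $\zeta$ ranges over the $\mathcal Z_t$-measurable random vectors. It is nondecreasing in $\varepsilon$, and it is nonnegative because $\theta=0$ is admissible.

We use three subspaces of $\mathbb R^n$.

- $\mathcal B$ is spanned by the coordinate directions with $\mu_i>0$.
- $\mathcal V$ is the largest subspace of $\ker G$ with $F\mathcal V\subset\mathcal V+\mathcal B$ (Basile and Marro [2]).
- $\mathcal S$ is spanned by the spaces $\Phi(t,s)\mathcal B$, $0<s<t$. These are the directions in which a drift can move $e_t$.

Below, $C$ and $c_0$ denote positive constants that may depend on $F,G,H,\mu,t,T$ and may change from line to line.

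**Remark 2.1.** For $H=\mathrm{Id}$ and large $\varepsilon$ the constraint on $\chi$ is void, and (2.2) is the problem of [10]. The integrability imposed on $\zeta$ there plays no role here. Our upper bounds use $\zeta=H\bar x_t$, and our lower bounds hold for every $\zeta$.

## 3 Main results

We start with two lemmas. The first reads the present error from future observations.

**Lemma 3.1.** Let $s<T$ and $g\in L^2(s,T;\mathbb R^d)$. Put

$$
a^g_u=\int_u^Te^{F^\top(u'-u)}G^\top g_{u'}\,du',\qquad \kappa(g)=\int_s^T\langle\mu,|a^g_u|\rangle\,du,\qquad U=\int_s^T\langle g,dm\rangle-\langle a^g_s,\bar x_s\rangle .
$$

For every $\theta\in\Theta$,

$$
U=\langle a^g_s,e_s\rangle+N+\beta,\qquad|\beta|\le\kappa(g), \tag{3.1}
$$

where under $P^\theta$ the variable $N$ is centered Gaussian, independent of $\mathcal F_s$, with variance $\|a^g\|_2^2+\|g\|_2^2$. Moreover, for $\lambda\in\mathbb R$ and $V=\int_0^s\langle h,dI\rangle$ with $h\in L^2$,

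$$
\left|\log\frac{E_\theta\, e^{V+\lambda\langle a^g_s,e_s\rangle}}{E\,e^{V+\lambda\langle a^g_s,e_s\rangle}}-\log\frac{E_\theta\, e^{V+\lambda U}}{E\,e^{V+\lambda U}}\right|\le|\lambda|\,\kappa(g). \tag{3.2}
$$

**Proof.** Itô's formula for $\langle a^g_u,x_u\rangle$ gives (3.1) with

$$
N=\int_s^T\langle a^g,dw^\theta\rangle+\int_s^T\langle g,dv\rangle,\qquad\beta=\int_s^T\langle a^g,\theta\rangle\,du .
$$

Under $P$ we have $\beta=0$. By independence, the factor contributed by $e^{\lambda N}$ is the same under both measures, and (3.2) follows. $\square$

For $h\in L^2(0,T;\mathbb R^d)$ and any solution $a$ of $-\dot a=A^\top a+G^\top h$, equation (2.1) gives

$$
M_u:=\langle a_u,e_u\rangle+\int_0^u\langle h,dI\rangle=\int_0^u\langle a,dw\rangle+\int_0^u\langle h-K^\top a,dv\rangle .
$$

We call $\Lambda_u=\exp(M_u-\frac12EM_u^2)$ a *test martingale*. Let $\mathcal G_u=\sigma(e_u)\vee\mathcal Z_u$. For fixed $u$, both $a_u$ and $h$ are arbitrary. By Theorem 4.2, the variables $\Lambda_u$ therefore span a dense subspace of $L^2(\mathcal G_u)$.

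For a process $X$ write $\hat X_u=E[X_u\mid\mathcal G_u]$. Inside time integrals we use versions that are Borel functions of $(u,e_u,I_{\cdot\wedge u})$, and hence progressive.

**Lemma 3.2.** Let $\eta$ be progressive with $E\int_0^T\|\eta\|^2ds<\infty$, and let $X_u=\int_0^u\langle\eta,dw\rangle$. Then

$$
E[X_u\Lambda_u]=\int_0^uE\big[\langle\eta_s,a_s\rangle\Lambda_s\big]ds,\qquad E\hat X_u^2\le\int_0^uE\|\hat\eta_s\|^2ds .
$$

**Proof.** The identity is Itô's isometry. Since $\Lambda_s$ is $\mathcal G_s$-measurable, its right side is unchanged when $\eta$ is replaced by $\hat\eta$. Hence $\hat X_u=E[\int_0^u\langle\hat\eta,dw\rangle\mid\mathcal G_u]$, which gives the inequality. $\square$

From now on, fix a nonzero function $\psi\ge0$ in $C_c^\infty(\mathbb R^n)$.

**Theorem 3.3.**

(i) Let $\theta\in\Theta$ satisfy $\chi(\theta)=0$, and let $H\mathcal V=0$. Under $P^\theta$, the conditional law of $Hx_t$ given $\mathcal Z_t$ is $N(H\bar x_t,H\Sigma_tH^\top)$.

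(ii) For arbitrary $H$, we have $\mathcal R(0)=0$ if and only if $H\mathcal V\perp H\mathcal S$.

**Proof.** (i) Let $\xi\perp\mathcal V$. We first find $g_j\in L^2(t,T;\mathbb R^d)$ with $a^{g_j}_t\to\xi$ and $\kappa(g_j)\to0$. Consider the linear map

$$
g\mapsto(a^g_t,\ \mathrm{proj}_{\mathcal B}\,a^g)\in\mathbb R^n\times L^1(t,T;\mathcal B).
$$

Suppose that $(z_t,\nu)\in\mathbb R^n\times L^\infty(t,T;\mathcal B)$ annihilates its range, and solve $\dot z=Fz+\nu$ from $z_t$. For every $g$,

$$
0=\langle z_t,a^g_t\rangle+\int_t^T\langle\nu,a^g\rangle\,du=\int_t^T\langle g,Gz\rangle\,du,
$$

so $Gz\equiv0$. The span $\mathcal W$ of the path $z$ lies in $\ker G$. It satisfies $F\mathcal W\subset\mathcal W+\mathcal B$, because $Fz=\dot z-\nu$. Thus $z_t\in\mathcal V$ and $\langle z_t,\xi\rangle=0$. By the Hahn–Banach theorem, $(\xi,0)$ lies in the closure of the range, which gives the $g_j$.

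Apply (3.2) with $s=t$, $g=g_j$ and $\lambda=1$. The second logarithm is zero, since $V+U$ is $\mathcal Z_T$-measurable. In the limit,

$$
E_\theta\,e^{V+\langle\xi,e_t\rangle}=E\,e^{V+\langle\xi,e_t\rangle}
$$

for all $h$ and all $\xi\perp\mathcal V$. So $(He_t,I_{\cdot\wedge t})$ has the same law under $P^\theta$ as under $P$. This proves (i).

(ii) Suppose that $H\mathcal V\perp H\mathcal S$, and let $\chi(\theta)=0$. Let $\pi$ be the orthogonal projection onto $H\mathcal V$. By (i), $(\mathrm{Id}-\pi)He_t$ has its nominal law. So does $\pi He_t$, because $\pi H\mathcal S=0$ and

$$
e_t=\int_0^t\Phi(t,s)(\theta\,ds+dw^\theta-K\,dv).
$$

Hence $\mathcal R(0)=0$.

Conversely, suppose that orthogonality fails. Then there are $z_*\in\mathcal V$, $b\in\mathcal B$ and $\phi\in C_c^\infty(0,t)$ with

$$
\Gamma:=\int_0^t\phi(s)\,E[\psi(e_s)]\,\langle Hz_*,H\Phi(t,s)b\rangle\,ds>0 .
$$

Choose a linear map $L:\mathcal V\to\mathcal B$ with $(F+L)\mathcal V\subset\mathcal V$. Put $z_s=e^{(F+L)(s-t)}z_*$ and $\nu_s=Lz_s$. Then $Gz=0$ and $\dot z=Az+\nu$.

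For $p\in\mathbb R^n$ and $s>0$ let

$$
\psi^p_s(\xi)=\psi(\xi)\langle p,\Sigma_s^{-1}\xi\rangle-\langle p,\nabla\psi(\xi)\rangle .
$$

Gaussian integration by parts gives, for every smooth function $\Xi$,

$$
E[\psi^p_s(e_s)\,\Xi(e_s)]=E[\psi(e_s)\,\partial_p\Xi(e_s)]. \tag{3.3}
$$

Define a scalar adapted process $y$ and a drift $\theta$ by

$$
\dot y_s=\delta\phi(s)\,\psi^b_s(\tilde e_s),\quad y_0=0,\qquad\tilde e_s=e_s-y_sz_s,\qquad\theta_s=y_s\nu_s+\delta\phi(s)\,\psi^{z_s}_s(\tilde e_s)\,b .
$$

The equation for $y$ is a Lipschitz ODE, solved path by path. We have $|y|+\|\theta\|\le C\delta$ and $\theta_s\in\mathcal B$, so $\theta\in\Theta$ for small $\delta>0$. With $J_s=\phi(s)(\psi_s^{z_s}b-\psi^b_sz_s)$, equation (2.1) becomes

$$
d\tilde e=\big(A\tilde e+\delta J_s(\tilde e)\big)ds+dw^\theta-K\,dv,\qquad dI=G\tilde e\,ds+dv .
$$

Let $f$ be the Girsanov density of the bounded drift $\delta J_s(e_s)$. By uniqueness in law, $(\tilde e,I)$ under $P^\theta$ has the law of $(e,I)$ under $f_T\,dP$.

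By (3.3) and the independence of $e_s$ and $\mathcal Z_s$,

$$
E[\langle J_s(e_s),a_s\rangle\Lambda_s]=\phi(s)E[\psi(e_s)\Lambda_s]\big(\langle z_s,a_s\rangle\langle b,a_s\rangle-\langle b,a_s\rangle\langle z_s,a_s\rangle\big)=0 .
$$

Write $f_u-1=\delta\int_0^u\langle J,dw\rangle+\delta\int_0^u(f-1)\langle J,dw\rangle$. By Lemma 3.2 the first term has zero conditional expectation given $\mathcal G_u$, and therefore

$$
\|\hat f_u-1\|_2^2\le C\int_0^u\|\hat f_s-1\|_2^2\,ds .
$$

Hence $\hat f_u=1$ for all $u$. In other words, $(\tilde e_u,I_{\cdot\wedge u})$ under $P^\theta$ has the nominal law of $(e_u,I_{\cdot\wedge u})$.

Taking $u=T$ gives $\chi(\theta)=0$. Taking $u=t$ gives $\|E_\theta[e_t\mid\mathcal Z_t]\|\le C\delta$. Since $\|f_T-1\|_2\le C\delta$, formula (3.3) also gives

$$
E_\theta[y_t\tilde e_t]=\delta\int_0^t\phi(s)\,E[\psi(e_s)]\,\Phi(t,s)b\,ds+O(\delta^2).
$$

The least mean square error under $P^\theta$ is therefore

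$$
E_\theta\|H\tilde e_t+y_tHz_*\|^2-O(\delta^2)=\operatorname{tr}(H\Sigma_tH^\top)+2\delta\Gamma+O(\delta^2).
$$

So $\mathcal R(0)>0$. $\square$

We turn to $\varepsilon>0$. The rest of this section uses the following assumption.

**(A)** The observation is scalar ($d=1$), $GF^j\mathcal B\neq0$ for some $j\ge0$, $H\ne0$, and $H\mathcal V=0$.

The *relative degree* $r\le n$ is the least integer with $GF^{r-1}\mathcal B\neq0$. Fix $b\in\mathcal B$ with $GF^{r-1}b=1$. Then

$$
\mathcal V=\bigcap_{j<r}\ker GF^j .
$$

Indeed, $\subset$ follows by induction from $F\mathcal V\subset\mathcal V+\mathcal B$. For $\supset$, note that the intersection is preserved by $z\mapsto Fz-(GF^rz)b$.

So there is a least $k\le r-1$ such that every row of $H$ lies in the span of $G,GF,\dots,GF^k$. Put $l=r-1-k$. Then

$$
HF^j\mathcal B=0\quad(j<l),\qquad HF^lb\neq0. \tag{3.4}
$$

When $2k<r$, let $\gamma\in(0,1)$ be as in (1.2). In that case we attach to each small $\rho>0$ two time scales $\tau<\sigma$, defined by

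$$
\sigma^{r-k}=\tau^{r-2k-1/2}=\rho,\qquad\text{so that}\qquad\rho\,\sigma^{1/2}\tau^{2k+1/2}=\rho^{1/\gamma}. \tag{3.5}
$$

The ratio $\tau/\sigma$ is a positive power of $\rho$.

**Theorem 3.4.** Assume (A). As $\varepsilon\to0$,

$$
\mathcal R(\varepsilon)\le\big(\log(1/\varepsilon)\big)^{-\frac{r-k}{2k+1}+o(1)} .
$$

If $2k<r$, then $\mathcal R(\varepsilon)\le C\varepsilon^\gamma$ for small $\varepsilon$. The estimator $H\bar x_t$ achieves both bounds.

**Proof.** Let $c^\top=\sum_{j\le k}\lambda_jGF^j$ be a row of $H$, and let $\chi(\theta)\le\varepsilon$. It suffices to bound $\Delta(t)$, where

$$
\Delta(s)=E_\theta\langle c,e_s\rangle^2-E\langle c,e_s\rangle^2 .
$$

*Step 1: a differentiating kernel.* By the Cayley–Hamilton theorem, $e^{Fu}=\sum_{j<n}q_j(u)F^j$ with $q_j(u)=u^j/j!+O(u^n)$. As $\tau\to0$, the functions $\tau^{-j}q_j(\tau\,\cdot)$ converge in $L^2(0,1)$ to linearly independent monomials. So their dual basis stays bounded.

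After rescaling, we obtain functions $g_j$ on $[0,\tau]$ with $\int q_ig_j=\delta_{ij}$ and $\|g_j\|_2\le C\tau^{-j-1/2}$. Then $g=\sum_{j\le k}\lambda_jg_j$ satisfies

$$
\int_0^\tau g(u)\,Ge^{Fu}\,du=c^\top,\qquad\|g\|_2\le C\tau^{-k-1/2},\qquad \|g\|_1\le C\tau^{-k}.
$$

Apply Lemma 3.1 to $g(\cdot-s)$. On $\mathcal B$ we have $Ge^{Fu}=O(u^{r-1})$, so $\kappa\le C\tau^r\|g\|_1$. This gives $\mathcal Z_T$-measurable variables

$$
U_s=\langle c,e_s\rangle+N_s+\beta_s,\qquad E_\theta N_s^2\le C\tau^{-2k-1},\qquad|\beta_s|\le C\tau^{r-k}. \tag{3.6}
$$

Here $N_s$ depends only on the increments of $(w^\theta,v)$ in $[s,s+\tau]$.

*Step 2: the logarithmic bound.* Choose $\tau^{-2k-1}$ equal to a small multiple of $\log(1/\varepsilon)$. For $|\lambda|\le1$, the Cauchy–Schwarz inequality gives

$$
\big|E_\theta e^{\lambda U_t}/Ee^{\lambda U_t}-1\big|\le\varepsilon\exp\big(\tfrac12EU_t^2\big)\le\sqrt\varepsilon .
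$$

By (3.2), the function $D(\lambda)=E_\theta e^{\lambda\langle c,e_t\rangle}-Ee^{\lambda\langle c,e_t\rangle}$ is $O(\tau^{r-k})$ on $[-1,1]$. By Theorem 4.1, each of its derivatives is bounded there, uniformly in $\theta$. Theorem 4.3 now gives

$$
|\Delta(t)|=|D''(0)|\le C_p\,\tau^{(r-k)(1-2/p)}
$$

for every integer $p>2$. This proves the first bound.

*Step 3: the power bound.* By Itô's formula,

$$
\Delta(s)=2\int_0^sE_\theta\big[\langle c,\Phi(s,u)\theta_u\rangle\langle c,\Phi(s,u)e_u\rangle\big]du .
$$

For $b'\in\mathcal B$ and $j<r$ we have $\partial_u^j\Phi(s,u)b'=\Phi(s,u)(-F)^jb'$. By (3.4), $\langle c,\Phi(s,u)b'\rangle$ is thus $(s-u)^l$ times a smooth function. Hence $\Delta^{(l)}$ is Lipschitz, uniformly in $\theta$.

Take $\rho=\varepsilon^\gamma$ in (3.5). Choose $\omega\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,l$. Put $\omega_\sigma=\sigma^{-1}\omega(\cdot/\sigma)$ and

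$$
V=\int\omega_\sigma(s-t)\,U_s^2\,ds .
$$

By (3.6), $E_\theta U_s^2-EU_s^2=\Delta(s)+O(\tau^{r-2k-1/2})$. Taylor's formula then gives

$$
E_\theta V-EV=\Delta(t)+O(\sigma^{l+1}+\tau^{r-2k-1/2})=\Delta(t)+O(\rho).
$$

Under $P$ we have $\beta_s=0$, and $N_s$, $N_{s'}$ are independent when $|s-s'|\ge\tau$. So the part of $V$ that comes from $N_s^2$ has variance at most $C\tau^{-4k-2}\tau/\sigma$. The other parts have $L^2$ norm at most $C\tau^{-k-1/2}$. Therefore

$$
|E_\theta V-EV|\le\varepsilon\|V-EV\|_2\le C\varepsilon\,\sigma^{-1/2}\tau^{-2k-1/2}=C\rho,
$$

and $|\Delta(t)|\le C\varepsilon^\gamma$. $\square$

For the lower bounds we construct signed perturbations $1+X$ of the density. The next lemma turns them into admissible priors. Put $Y=He_t$, and fix $\delta_*\in(0,\frac12]$ with $2\delta_*|b|\le\mu$.

**Lemma 3.5.** Let $\eta$ be a scalar progressive process with $E\int_0^T\eta^2ds<\infty$, and let $X_u=\int_0^u\eta_s\langle b,dw_s\rangle$. Suppose that, for some $q\ge4$ and all $s$,

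$$
\|\hat\eta_s\|_q+\|\hat X_s\|_q\le e^{-4}\delta_* .
$$

Then

$$
\mathcal R\big(\|E[X_T\mid\mathcal Z_T]\|_2+Ce^{-q}\big)\ \ge\ \tfrac12E\big[X_t\|Y\|^2\big]-\big\|E[X_tY\mid\mathcal Z_t]\big\|_2^2-Ce^{-q}.
$$

**Proof.** Let $\Omega_s=\{|\hat\eta_s|+|\hat X_s|\le\delta_*\}$ and

$$
\theta_s=\frac{\hat\eta_s}{1+\hat X_s}\,1_{\Omega_s}\,b .
$$

Then $\theta\in\Theta$. Markov's inequality gives $P(\Omega_s^c)\le e^{-4q}$, so $E[\hat\eta_s^21_{\Omega_s^c}]\le e^{-2q}$.

Put $D_u=\hat f^\theta_u-1-\hat X_u$. We have $f^\theta-1-X=\int\langle f^\theta\theta-\eta b,dw\rangle$. The conditional expectation of this integrand given $\mathcal G_s$ is $D_s\theta_s-\hat\eta_s1_{\Omega_s^c}b$. Lemma 3.2 and Gronwall's inequality yield $\|D_u\|_2\le Ce^{-q}$ for all $u$. In particular,

$$
\chi(\theta)\le\|E[X_T\mid\mathcal Z_T]\|_2+Ce^{-q}.
$$

Let $\zeta=H\bar x_t+\zeta'$ have finite risk under $P$ and $P^\theta$. Average the two risks, drop the term $\frac12E_\theta\|\zeta'\|^2$, and minimize over $\zeta'$. This shows that the average is at least

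$$
E\|Y\|^2+\tfrac12E\big[(f^\theta_t-1)\|Y\|^2\big]-\tfrac12\big\|E[f^\theta_tY\mid\mathcal Z_t]\big\|_2^2 .
$$

Since $Y$ is $\mathcal G_t$-measurable, we may replace $f_t^\theta$ by $1+X_t+D_t$. Since $Y$ is centered Gaussian and independent of $\mathcal Z_t$, both $|E[D_t\|Y\|^2]|$ and $\|E[D_tY\mid\mathcal Z_t]\|_2$ are at most $Ce^{-q}$. The lemma follows. $\square$

We can now explain the threshold $2k=r$. Put $p_j=(-F)^jb$, and attach to each test martingale the function $\alpha=\langle b,a\rangle$. Since $Gp_j=0$ for $j<r-1$,

$$
\alpha^{(j)}=\langle p_j,a\rangle\quad(j\le r-1),\qquad\|\alpha\|_{W^{r,2}(0,u)}\le C\|M_u\|_2\quad(u\ge t/2). \tag{3.7}
$$

If $a_t=H^\top\lambda$ for a vector $\lambda$, then $M_t=\langle\lambda,Y\rangle+\int_0^th\,dI$, and (3.4) gives

$$
\alpha^{(j)}(t)=0\quad(j<l),\qquad\alpha^{(l)}(t)=\langle Hp_l,\lambda\rangle. \tag{3.8}
$$

For $\phi\in C_c^\infty(0,T)$ consider the skew-adjoint operator

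$$
S\alpha=(-1)^l\partial^l\big(\phi\,\alpha^{(l+1)}+\tfrac12\phi'\alpha^{(l)}\big)=\sum_{j=l}^{2l+1}s_j\,\phi^{(2l+1-j)}\alpha^{(j)},
$$

where the $s_j$ are numerical constants. For $\alpha\in C^{2l+1}$, integrating by parts $l$ times gives

$$
\int_0^u\alpha\,S\alpha\,ds=\Big[\tfrac12\phi\,(\alpha^{(l)})^2+\sum_{i<l}\ \sum_{j=l}^{2l-i}s_{ij}\,\phi^{(2l-i-j)}\alpha^{(i)}\alpha^{(j)}\Big](u), \tag{3.9}
$$

with numerical constants $s_{ij}$.

At $u=T$ this expression vanishes, which will make the perturbation invisible. At $u=t$, under (3.8), it equals $\frac12\phi(t)\langle Hp_l,\lambda\rangle^2$, which will increase the error. By (3.7), the construction can be carried out exactly when $2l+1\le r-1$, that is, when $2k\ge r$.

Fix $\phi_0\in C_c^\infty(-1,1)$ with $\phi_0(0)=1$.

**Theorem 3.6.** Assume (A) and $2k\ge r$. For small $\varepsilon$,

$$
\mathcal R(\varepsilon)\ge c_0\big(\log(1/\varepsilon)\big)^{-\frac{r-k}{2k+1}} .
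$$

**Proof.** Let $\tau$ be small, and put

$$
t_0=t-\tau,\qquad q=\tau^{-(2k+1)},\qquad\phi(u)=\delta\tau^{l+1}\phi_0\big((u-t)/\tau\big),
$$

where $\delta>0$ will be a small constant.

For $u\in[t_0,t+\tau]$ and $p\in\mathbb R^n$, write $z_s=e^{F(s-u)}p$ and

$$
L_u(p)=\psi(e_{t_0}-z_{t_0})\exp\Big(\big\langle z_{t_0},\Sigma_{t_0}^{-1}(e_{t_0}-\tfrac12z_{t_0})\big\rangle-\int_{t_0}^uGz_s\,dv_s-\frac12\int_{t_0}^u(Gz_s)^2ds\Big).
$$

The exponential is a Cameron–Martin density. It shifts $e_{t_0}$ by $z_{t_0}$, and $dv$ by $-Gz\,ds$ on $[t_0,u]$. It leaves $I_{\cdot\wedge t_0}$ and the increments of $w$ after $t_0$ unchanged. By (2.1), it therefore shifts $e_u$ by $p$ and leaves $I_{\cdot\wedge u}$ unchanged. Hence

$$
E[L_u(p)\Lambda_u]=e^{\langle p,a_u\rangle}\,\Psi,\qquad\Psi:=E[\psi(e_{t_0})\Lambda_{t_0}].
$$

For $i,j\le r-1$, let $L^j_u$ and $L^{ij}_u$ be the first and second derivatives of $L_u$ at $0$ in the directions $p_j$ and $(p_i,p_j)$. By (3.7),

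$$
E[L^j_u\Lambda_u]=\alpha^{(j)}(u)\Psi,\qquad E[L^{ij}_u\Lambda_u]=\alpha^{(i)}(u)\alpha^{(j)}(u)\Psi. \tag{3.10}
$$

Put $N^j_u=\int_{t_0}^uGe^{F(s-u)}p_j\,dv_s$. Since $\psi$ has compact support,

$$
|L^j_u|\le C(1+|N^j_u|),\qquad|L^{ij}_u|\le C(1+|N^i_u|)(1+|N^j_u|).
$$

The Gaussian variable $N^j_u$ has standard deviation at most $C\tau^{r-j-1/2}$. Thus $\|N^j_u\|_{2q}\le C\sqrt q\,\tau^{r-j-1/2}=C\tau^{l-j}$, and

$$
\|L^j_u\|_q+\|L^{ij}_u\|_q\le C\tau^{l-j}\qquad(i\le l\le j\le r-1). \tag{3.11}
$$

Since $2l+1\le r-1$, we may define

$$
\eta_u=\sum_{j=l}^{2l+1}s_j\,\phi^{(2l+1-j)}(u)\,L^j_u,
$$

with $\eta=0$ outside $[t_0,t+\tau]$. Let $X$ be as in Lemma 3.5. By Lemma 3.2 and (3.10),

$$
E[X_u\Lambda_u]=\Psi\int_0^u\alpha\,S\alpha\,ds. \tag{3.12}
$$

Comparing (3.9), (3.10) and (3.12), we find that $\hat X_u=0$ outside $[t_0,t+\tau]$. Inside this interval,

$$
\hat X_u=E\Big[\tfrac12\phi(u)L^{ll}_u+\sum_{i<l}\sum_{j=l}^{2l-i}s_{ij}\,\phi^{(2l-i-j)}(u)L^{ij}_u\ \Big|\ \mathcal G_u\Big].
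$$

We have $|\phi^{(i)}|\le C\delta\tau^{l+1-i}$, so (3.11) gives $\|\hat\eta_u\|_q+\|\hat X_u\|_q\le C\delta$. Fix $\delta$, independently of $\tau$, so that Lemma 3.5 applies.

Since $\hat X_T=0$, we have $E[X_T\mid\mathcal Z_T]=0$. Next take $a_t=H^\top\lambda$. By (3.8), (3.9) and (3.12),

$$
E[X_t\Lambda_t]=\tfrac12\phi(t)\langle Hp_l,\lambda\rangle^2\,\Psi .
$$

The gradient in $\lambda$ at $\lambda=0$ vanishes for every $h$, so $E[X_tY\mid\mathcal Z_t]=0$. The Laplacian in $\lambda$ at $\lambda=0$, $h=0$ gives

$$
E\big[X_t\|Y\|^2\big]=\phi(t)\,\|Hp_l\|^2\,E\psi(e_{t_0})\ge c_0\tau^{r-k}.
$$

Lemma 3.5 now yields $\mathcal R(Ce^{-q})\ge c_0\,q^{-(r-k)/(2k+1)}$ for large $q$. Choose $q$ with $Ce^{-q}=\varepsilon$. $\square$

When $2k<r$, the operator $S$ involves more derivatives than (3.7) provides. We then smooth $\alpha$ causally and estimate how visible the smoothing is.

**Theorem 3.7.** Assume (A) and $2k<r$. For small $\varepsilon$,

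$$
\mathcal R(\varepsilon)\ge c_0\,\varepsilon^\gamma/\log(1/\varepsilon).
$$

**Proof.** Let $\rho$ be small, and let $\sigma,\tau$ be given by (3.5). Fix an integer $j_0>2k+1$, independent of $\rho$, with $(\tau/\sigma)^{2j_0}\le\tau^{4k+1}$. Choose $\omega\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,j_0-1$. Put

$$
q=\gamma^{-1}\log(1/\rho),\qquad\delta=\delta_0/q,\qquad\phi(u)=\delta\rho\,\phi_0\big((u-t)/\sigma\big),
$$

where $\delta_0\in(0,1)$ will be a small constant.

*Step 1: the perturbation.* For $u$ in the support of $\phi$, the number $S(\omega_\tau*\alpha)(u)$ depends only on $\alpha$ on $[u-\tau,u]$. So it is a linear functional of $M_u$. By (3.7),

$$
|(\omega_\tau*\alpha)^{(j)}(u)|\le C(1+\tau^{r-j-1/2})\,\|M_u\|_2 .
$$

Since $\rho=\sigma^{l+1}$ and $\tau<\sigma$, the functional has norm at most

$$
C\delta\sum_{j=l}^{2l+1}\sigma^{j-l}(1+\tau^{r-j-1/2})\le C\delta\big(1+\sigma^{r-k}\tau^{-(r-2k-1/2)}\big)\le C\delta .
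$$

By the Riesz theorem, it is represented by an element $\eta_u$ of the Gaussian space of all the variables $M_u$. Thus

$$
E[\eta_u\Lambda_u]=E[\eta_uM_u]=S(\omega_\tau*\alpha)(u),\qquad\|\eta_u\|_2\le C\delta .
$$

Set $\eta_u=0$ for the other $u$. The coefficients of $\eta_u$ are measurable in $u$, so we may take $\eta$ progressive.

Let $X$ be as in Lemma 3.5. It lies in the second Wiener chaos, so Theorem 4.2 gives $\|\eta_u\|_q+\|X_u\|_q\le Cq\delta=C\delta_0$. Fix $\delta_0$ so that Lemma 3.5 applies.

By Lemma 3.2, $E[X_u\Lambda_u]=\int_0^u\alpha\,S(\omega_\tau*\alpha)\,ds$. Suppose that $u=T$, or that $u=t$ and $a_t=H^\top\lambda$. Then $l$ integrations by parts produce no boundary terms, and

$$
E[X_u\Lambda_u]=\tfrac12\phi(u)\,\alpha^{(l)}(u)^2+B_u(\alpha), \tag{3.13}
$$

where

$$
B_u(\alpha)=\int_0^u\alpha^{(l)}\,\big(\phi\,\partial+\tfrac12\phi'\big)(\omega_\tau*\alpha-\alpha)^{(l)}\,ds .
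$$

*Step 2: visibility.* Take $u=T$ and $a_T=0$. Using a fixed extension operator, the map $h\mapsto\alpha$ is bounded from $L^2(0,T)$ to $W^{r,2}(\mathbb R)$. By Theorem 4.2, $\|E[X_T\mid\mathcal Z_T]\|_2$ is then at most $C$ times the Hilbert–Schmidt norm of the form $B_T$ on $W^{r,2}(\mathbb R)$.

Write a tilde for the Fourier transform. The moment conditions give $|\tilde\omega(y)-1|\le C\min(1,|y|)^{j_0}$. Up to a constant, the Fourier kernel of $\phi\,\partial+\frac12\phi'$ is $(x+y)\tilde\phi(x-y)$. Since $r-l=k+1$,

$$
\|E[X_T\mid\mathcal Z_T]\|_2^2\le C\iint|\tilde\phi(x-y)|^2\,\frac{(x+y)^2}{(1+x^2)^{k+1}(1+y^2)^{k+1}}\,\min(1,|\tau y|)^{2j_0}\,dx\,dy .
$$

Where $|x-y|\le|y|/2$, the fraction is at most $C|y|^{-4k-2}$. This region contributes at most $C\tau^{4k+1}\|\phi\|_2^2$.

Elsewhere, the fraction is at most $2(1+x^2)^{-1}+2(1+y^2)^{-1}$, and the last factor is at most $(2\tau|x-y|)^{2j_0}$. This region contributes at most

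$$
C\tau^{2j_0}\|\phi^{(j_0)}\|_2^2\le C(\tau/\sigma)^{2j_0}\|\phi\|_2^2\le C\tau^{4k+1}\|\phi\|_2^2 .
$$

Since $\|\phi\|_2\le C\rho\sigma^{1/2}$, relation (3.5) gives

$$
\|E[X_T\mid\mathcal Z_T]\|_2\le C\rho^{1/\gamma}.
$$

*Step 3: the error.* Take $u=t$ and $a_t=H^\top\lambda$. We have $\|\phi\|_\infty+\|\phi'\|_1\le C\delta\rho$ and $l+1\le r$. By (3.7), the right side of (3.13) is then a quadratic form in $(\lambda,h)$ of norm at most $C\delta\rho$. Its gradient in $\lambda$ at $\lambda=0$ is linear in $h$. So $E[X_tY\mid\mathcal Z_t]$ is a Wiener integral with respect to $I$, and

$$
\|E[X_tY\mid\mathcal Z_t]\|_2\le C\delta\rho .
$$

For $h=0$, the function $\alpha$ has $C^{l+2}$ norm at most $C\|\lambda\|$, so $|B_t(\alpha)|\le C\tau\delta\rho\|\lambda\|^2$. The Laplacian of (3.13) in $\lambda$ at $0$ gives

$$
E\big[X_t\|Y\|^2\big]=\delta\rho\big(\|Hp_l\|^2+O(\tau)\big).
$$

Finally, $e^{-q}=\rho^{1/\gamma}=o(\delta\rho)$. Lemma 3.5 therefore yields $\mathcal R(C\rho^{1/\gamma})\ge c_0\,\rho/\log(1/\rho)$, which proves the theorem. $\square$

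Theorems 3.4, 3.6 and 3.7 together prove (1.2). For the loss used in [10], our results read as follows.

**Corollary 3.8.** Let $H=\mathrm{Id}$.

(i) If $\mu_i>0$ for all $i$, then, for any $d$, we have $\mathcal R(0)=0$ if and only if $G$ is injective.

(ii) If $d=1$ and $r=n$, then $\mathcal R(0)=0$, and as $\varepsilon\to0$,

$$
\mathcal R(\varepsilon)=\varepsilon^{2/5+o(1)}\quad(n=1),\qquad\mathcal R(\varepsilon)=\big(\log(1/\varepsilon)\big)^{-\frac1{2n-1}+o(1)}\quad(n\ge2).
$$

**Proof.** In (i), $\mathcal V=\ker G$ and $\mathcal S=\mathbb R^n$, so Theorem 3.3 applies. In (ii), the matrix $(GF^{i+j}b)_{0\le i,j<n}$ is anti-triangular with ones on the antidiagonal. Hence $G,\dots,GF^{n-1}$ are linearly independent, $\mathcal V=0$ and $k=n-1$. $\square$

**Remark 3.9.** Both features of the $k$-ignorance model, boundedness and adaptedness, matter.

Without the bound, Theorem 3.3(i) fails. Let $r\ge2$ and $k=r-1$, so that $Gb=0$ and $Hb\ne0$. Take $\phi\ge0$ in $C_c^\infty(0,T)$ with $\phi(t)>0$, and use the linear drift

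$$
\theta=\big\langle\tfrac12\phi'b-\phi Fb,\ (\Sigma+\phi\,bb^\top)^{-1}e\big\rangle\,b .
$$

The covariance equation shows that $e$ then has covariance $\Sigma+\phi\,bb^\top$. Since $(\Sigma+\phi\,bb^\top)G^\top=K$, the Gaussian error $e_u$ remains uncorrelated with $I_{\cdot\wedge u}$. So $I$ is exactly a Brownian motion, although the least mean square error for $Hx_t$ has increased.

With deterministic drifts only, there is no logarithmic regime. Such a drift changes only the mean of $e_t$, and (3.6) gives

$$
|E_\theta\langle c,e_t\rangle|\le C(\varepsilon\tau^{-k-1/2}+\tau^{r-k}).
$$

With $\tau=\varepsilon^{2/(2r+1)}$, the excess risk is $O(\varepsilon^{4(r-k)/(2r+1)})$ for every $k<r$.

We have not determined the rates for $d>1$, nor the factors hidden in the $o(1)$ terms of (1.2).

## 4 Appendix

The following standard results were used above.

**Theorem 4.1** (Girsanov [5]). If $\theta$ is progressive and $\|\theta_s\|\le M$, then $f^\theta$ is a martingale, and $E(f_T^\theta)^p\le\exp(\frac12p(p-1)M^2T)$ for $p\ge1$.

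**Theorem 4.2** (Itô [8]; Janson [9], Chapters 2, 5 and 7).

(i) If $\mathcal H$ is a closed space of centered jointly Gaussian variables, then the variables $e^N$, $N\in\mathcal H$, span a dense subspace of $L^2(\sigma(\mathcal H))$.

(ii) If $X$ lies in the $j$-th chaos and $q\ge2$, then $\|X\|_q\le(q-1)^{j/2}\|X\|_2$.

(iii) A square integrable functional $X$ of a Brownian motion $I$ has unique symmetric kernels $\kappa_j$ such that, for all $h\in L^2$,

$$
E\Big[X\exp\Big(\int h\,dI-\frac12\|h\|_2^2\Big)\Big]=\sum_j\langle\kappa_j,h^{\otimes j}\rangle .
$$

They satisfy $\|X\|_2^2=\sum_jj!\,\|\kappa_j\|_2^2$.

**Theorem 4.3** (Landau–Kolmogorov inequality; see Nirenberg [14]). For every integer $p>2$ there is a constant $C_p$ such that, for all $D\in C^p[-1,1]$,

$$
\|D''\|_\infty\le C_p\,\|D\|_\infty^{1-2/p}\,\|D\|_{C^p}^{2/p}.
$$
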